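# The Sample-Complexity of Posterior-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent knows that its history-based environment is one of $K$ candidates. We call the agent *posterior-based* if, at infinitely many pre-set times, it keeps nothing of the past except the posterior under a fixed prior. For small $\varepsilon(1-\gamma)$ and $\delta$, we prove that deterministic posterior-based agents have minimax sample-complexity $\Theta\big(\frac{K}{\varepsilon^2(1-\gamma)^3}\log\frac K\delta\big)$. We also determine, up to constants, all the trade-offs between environments that they can achieve. The factor $\log K$ is caused by the restriction, since unrestricted agents have sample-complexity linear in $K$. If both $\frac1{1-\gamma}$ and $\frac1{\varepsilon(1-\gamma)}$ are at least of order $\log\log K$, then randomisation saves at most a factor $O((\log\log K)^2)$.

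## 1 Introduction

Suppose a learner is given $K$ arbitrary environments, one of which is true. Its sample-complexity bounds, with probability $1-\delta$, the number of time-steps at which its $\gamma$-discounted value is more than $\varepsilon$ below optimal. The best published bound we know of belongs to the BayesExp algorithm of Lattimore and Hutter (2014). It is larger by a factor $\log\frac1{\varepsilon(1-\gamma)}$ than

$$\frac{K}{\varepsilon^2(1-\gamma)^3}\log\frac K\delta. \tag{$\star$}$$

Lattimore et al. (2013) give a lower bound with $\log\frac1\delta$ in place of $\log\frac K\delta$. Theorem 9 of Lattimore and Hutter (2014) states that $(\star)$ is itself a lower bound for all policies. That paper sketches an argument and attributes the extra $\log K$ to non-stationarity.

We show that the $\log K$ is instead the price of using the posterior as one's only memory. The lower bounds below assume that $\varepsilon(1-\gamma)$ and $\delta$ are small, use $K+1$ actions, and concern agents whose guarantee holds for every class of size $K$.

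- Every deterministic posterior-based agent has sample-complexity at least of order $(\star)$. More precisely, there is a prior $w$ such that its guarantee for the $k$th environment is at least of order $\frac{K}{\varepsilon^2(1-\gamma)^3}\log\frac1{\delta w_k}$ (Theorem 5).
- For every prior, a deterministic posterior-based index rule attains these guarantees without knowing $\varepsilon$ (Theorem 3). This removes the extra factor in the bound for BayesExp.
- If $\frac1{1-\gamma}$ and $\frac1{\varepsilon(1-\gamma)}$ are at least of order $\log\log K$, then stochastic posterior-based agents improve on $(\star)$ by at most $O((\log\log K)^2)$ (Theorem 6).
- Every deterministic posterior-based agent with finite sample-complexity makes order $K\log K$ mistakes on some class whose optimal sample-complexity is zero (Theorem 10).

Without the restriction, the sample-complexity is linear in $K$ (Proposition 11). So the earlier Theorem 9 cannot hold for all policies when $\varepsilon,\delta,\gamma$ are fixed and $K$ grows.

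Posterior-based agents include the Bayes-optimal policy (Hutter, 2005), information-directed sampling (Russo and Van Roy, 2014), and Thompson sampling with any fixed, unending resampling schedule (Leike et al., 2016). BayesExp is not among them, because it keeps $K$ counters beside the posterior. Its bound can therefore be improved to $(\star)$ with no counters at all, while a deterministic agent that does better must remember more than the posterior.

The negative results we know for Bayesian exploration concern particular rules. These include Bayes-optimal policies (Orseau, 2010; Komiyama, 2022), rapidly decaying bonuses (Kolter and Ng, 2009) and posterior sampling (Foster et al., 2022). Our hypothesis is a weak form of the likelihood principle (Berger and Wolpert, 1988). The tension between that principle and error control under many alternatives goes back to Birnbaum (1969). We quantify it using the familiar fact that selecting data does not alter a posterior (Dawid, 1994). The change of measure follows Mannor and Tsitsiklis (2004) and Kaufmann et al. (2016), and the delays that produce $(1-\gamma)^{-3}$ follow Lattimore and Hutter (2012). Trade-offs between environments were studied for bandit regret by Lattimore (2015).

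The algorithm is a form of reward-biased maximum likelihood (Kumar and Becker, 1982; Liu et al., 2023) and a smoothed relative of the optimistic agent of Sunehag and Hutter (2012). Its penalty is built on the mixture martingale of Robbins (1970).

## 2 Notation

**Histories.** Let $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ be finite sets of actions, observations and rewards, and let $\mathcal H:=\mathcal A\times\mathcal O\times\mathcal R$. A percept is a pair $y=(o,r)$. A history is a string over $\mathcal H$, and $x_{<t}$ is the history before time-step $t$. Logarithms are natural unless marked, and $b_+:=\max\{b,0\}$.

**Environments and Policies.** An environment $\nu$ gives a distribution $\nu(\cdot|x,a)$ on percepts for every history and action. A policy $\pi$ gives a distribution $\pi(\cdot|x)$ on actions. Together they induce a measure $\nu^\pi$ on infinite histories. The likelihood $\nu(x):=\prod_t\nu(y_t|x_{<t},a_t)$ does not involve the policy. The continuation of $\nu$ after $x$ is $\nu|_x(\cdot|z,a):=\nu(\cdot|xz,a)$. Continuations of policies and of tuples of environments are defined in the same way.

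**Values and Mistakes.** Fix $\gamma\in[0,1)$. Then $V^\pi_\nu(x)$ is the expectation of $\sum_{t\ge1}\gamma^{t-1}r_t$ when $\pi|_x$ interacts with $\nu|_x$, and $V^*_\nu:=\max_\pi V^\pi_\nu$. Time-step $t$ is a *mistake* in $\nu$ if $V_\nu^*(x_{<t})-V^\pi_\nu(x_{<t})>\varepsilon$. The number of mistakes is $\mathrm{Err}_\nu$.

**Agents.** A class is a tuple $\mathcal M=(\nu_1,\dots,\nu_K)$ with $K\ge2$. An *agent* assigns a policy $\pi$ to each class, and may depend on $K,\varepsilon,\delta,\gamma$. It has *profile* $(N_1,\dots,N_K)\in[0,\infty)^K$ if

$$\nu_k^\pi(\mathrm{Err}_{\nu_k}>N_k)\le\delta\qquad\text{for every class and every }k.$$

It has sample-complexity $N$ if it has profile $(N,\dots,N)$. A history is *reachable* if it has positive probability under some $\nu_k^\pi$.

**Definition 1.** An agent is *posterior-based* if there is an infinite set $\mathcal T\subseteq\mathbb N$ of *checkpoints* with the following property. Let $\pi,\pi'$ be its policies for classes $\mathcal M,\mathcal M'$. Let $x,x'$ be histories, reachable in the respective classes, whose common length is in $\mathcal T$. If the vectors $(\nu_k(x))_k$ and $(\nu'_k(x'))_k$ are proportional and $\mathcal M|_x=\mathcal M'|_{x'}$, then $\pi|_x=\pi'|_{x'}$.

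Proportional likelihoods are the same thing as equal posteriors under a positive prior on $\{1,\dots,K\}$ that does not depend on the class. The agent may use the time and everything the environments say about the future. Between checkpoints, which can be arbitrarily sparse, its memory is unlimited.

**Distances.** Let $h(p,q):=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\in[0,1]$. Then $h(p,q)\le2h(p,p')+2h(p',q)$, and the means of a $[0,1]$-valued variable under $p$ and $q$ differ by at most $\sqrt{2h(p,q)}$. We write $h_t(\nu,\rho)$ for the distance between $\nu(\cdot|x_{<t},a)$ and $\rho(\cdot|x_{<t},a)$, averaged over $a\sim\pi(\cdot|x_{<t})$.

We often use Ville's inequality: a non-negative supermartingale that starts at or below $1$ ever reaches $c$ with probability at most $1/c$.

## 3 Algorithm

We first record a fact about prediction. The supermartingale behind it is the one used by Hutter and Muchnik (2007).

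**Lemma 2.** *Let $\pi$ be a policy and $\mu,\rho_1,\dots,\rho_m$ be environments. There are random variables $Z_i\ge0$ such that, $\mu^\pi$-almost surely, for all $i$ and $t$,*

$$\sum_{s\le t}h_s(\mu,\rho_i)\le1+Z_i+\frac12\log\frac{\mu(x_{<t})}{\rho_i(x_{<t})}.$$

*Moreover, $\mu^\pi\big(\sum_iZ_i>2m\log\frac2{\delta_1}\big)\le\delta_1$ for all $\delta_1\in(0,1)$.*

*Proof.* Since $\sum_y\sqrt{p(y)q(y)}=1-h(p,q)\le e^{-h(p,q)}$, the process

$$\sqrt{\rho_i(x_{<t})/\mu(x_{<t})}\,\exp\Big(\sum_{s<t}h_s(\mu,\rho_i)\Big)$$

is a supermartingale starting at $1$. Let $e^{Z_i}$ be its supremum. The first claim follows because $h_t\le1$. Ville's inequality gives $\mathbb Ee^{Z_i/2}\le1+\int_1^\infty c^{-2}dc=2$. By convexity $\mathbb E\exp(\frac1{2m}\sum_iZ_i)\le2$, and Markov's inequality gives the second claim. □

Fix a positive prior $w$. The mixture $\xi$ is the environment with likelihood $\xi(x):=\sum_kw_k\nu_k(x)$, and the posterior is $w_k(x):=w_k\nu_k(x)/\xi(x)$. The algorithm is optimistic, but penalises any environment whose posterior has fallen far below its prior. The penalty is

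$$f(b):=(\sqrt b-1)_+^2.$$

**Algorithm 1.** BayesIndex

> **Inputs:** $\delta$, $w$ and $\mathcal M$. Set $\delta_1:=\delta/3$.
>
> At each history $x$:
> 1. $B_k\leftarrow w_k/w_k(x)=\xi(x)/\nu_k(x)$ for all $k$.
> 2. $I_k(x)\leftarrow(1-\gamma)V^*_{\nu_k}(x)-f(\delta_1B_k)$ for all $k$.
> 3. Take an action that is optimal in the environment with the largest index $I_k(x)$.

Ties are broken in a fixed order, and a fixed action is taken if $\xi(x)=0$. The agent is deterministic and posterior-based, with every time a checkpoint.

**Leaders.** The environment chosen at time-step $t$ is the *leader* $\hat\nu_t$. Let $u(x):=\max_kI_k(x)$, with $u(x):=0$ if $\xi(x)=0$. The most likely environment has $B_k\le1$, so $u(x)\in[0,1]$. The leader's penalty is therefore at most $1$, which means that it satisfies

$$\delta_1B_k\le4. \tag{1}$$

## 4 Upper Bound on Sample-Complexity

**Theorem 3.** *Let $\pi$ be the policy of Algorithm 1, let $\delta\in(0,1)$ and let $\mu=\nu_k$. With $\mu^\pi$-probability at least $1-\delta$,*

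$$\sum_{t=1}^\infty\big(V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})\big)^2\le\frac{700K}{(1-\gamma)^3}\log\frac6{\delta w_k}.$$

*Hence, for every $\varepsilon>0$, the agent has profile $N_k=\frac{700K}{\varepsilon^2(1-\gamma)^3}\log\frac6{\delta w_k}$.*

The uniform prior gives $(\star)$ up to a constant.

**Proof Overview**

(a) With high probability $u$ is at least the normalised optimal value of $\mu$.

(b) A potential comparable to the squared excess of $u$ over the agent's value obeys a Bellman inequality, with Hellinger distances in place of rewards.

(c) By (1), an environment stops leading once it has accumulated too much Hellinger distance from $\mu$.

The potential is $\psi(u,v):=(u-v)_+^2/(1+2u-u^2)$, whose properties are in Lemma 14 in the appendix. We also need to know that the penalty barely disturbs the leader's Bellman equation.

**Lemma 4.** *Let $\nu$ be the leader and $a$ the action at a history $x=x_{<t}$ with $\xi(x)>0$. For $y=(o,r)$ put $U(y):=(1-\gamma)r+\gamma u(xay)$. Then $u(x)\le\mathbb E_{y\sim\nu}U+8h_t(\nu,\xi)$.*

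*Proof.* Let $b\le4$ be the leader's value of $\delta_1B_k$. Percept $y$ multiplies it by $\lambda:=\xi(y|x,a)/\nu(y|x,a)$, and

$$\mathbb E_\nu\lambda\le1,\qquad\mathbb E_\nu(\sqrt\lambda-1)^2\le2h_t(\nu,\xi). \tag{2}$$

Therefore

$$\mathbb E_\nu f(b\lambda)\overset{(a)}\le\mathbb E_\nu\Big((\sqrt b-1)_++\sqrt b\,(\sqrt\lambda-1)\Big)^2\overset{(b)}\le f(b)+8h_t(\nu,\xi).$$

Here (a) holds because the bracket is at least $\sqrt{b\lambda}-1$. For (b), expand the square and use (2), noting that the cross term has non-positive mean.

Now bound $u(xay)$ from below by the index of $\nu$ at $xay$. Since $a$ is optimal in $\nu$,

$$\mathbb E_\nu U\ge(1-\gamma)V^*_\nu(x)-\gamma\,\mathbb E_\nu f(b\lambda)\ge u(x)-8h_t(\nu,\xi).\qquad□$$

*Proof (of Theorem 3).* Let $v:=(1-\gamma)V^\pi_\mu$ and $Y_t:=\psi(u(x_{<t}),v(x_{<t}))\in[0,\frac12]$. Write $\mathbb E_t$ for the $\mu^\pi$-expectation given $x_{<t}$, and let $L:=\log\frac6{\delta w_k}$.

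**Step 1: Optimism.** The ratio $\xi(x_{<t})/\mu(x_{<t})$ is a supermartingale. With probability at least $1-\delta_1$ it stays below $1/\delta_1$, so $\mu$ is never penalised. Then $u\ge(1-\gamma)V_\mu^*$ throughout, and Lemma 14 gives

$$\big(V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})\big)^2\le\frac{2Y_t}{(1-\gamma)^2}\qquad\text{for all }t. \tag{3}$$

**Step 2: A Bellman Inequality.** In the setting of Lemma 4 let $U'(y):=(1-\gamma)r+\gamma v(xay)$, so that $v(x)=\mathbb E_\mu U'$. Put $\eta_t:=10h_t(\mu,\hat\nu_t)+8h_t(\hat\nu_t,\xi)$. Then

$$Y_t\overset{(a)}\le\psi(\mathbb E_{\hat\nu_t}U,\mathbb E_\mu U')+8h_t(\hat\nu_t,\xi)\overset{(b)}\le\mathbb E_\mu\psi(U,U')+\eta_t\overset{(c)}\le\gamma\,\mathbb E_tY_{t+1}+\eta_t.$$

Here (a) uses Lemma 4 and the fact that $\psi$ is non-decreasing and 1-Lipschitz in its first argument. Step (b) is Lemma 14, and (c) uses convexity and $\psi(r,r)=0$.

**Step 3: Summing over Time.** As $\gamma(2-\gamma)\le1$, Step 2 implies $\mathbb E_tY_{t+1}\ge(2-\gamma)Y_t-2\eta_t$. Since $1-Y_t\in[\frac12,1]$,

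$$\mathbb E_t[1-Y_{t+1}]\le1-Y_t-(1-\gamma)Y_t+2\eta_t\le(1-Y_t)\,e^{-(1-\gamma)Y_t+4\eta_t}.$$

So $(1-Y_t)\exp\big(\sum_{s<t}((1-\gamma)Y_s-4\eta_s)\big)$ is a supermartingale. With probability at least $1-\delta_1$,

$$(1-\gamma)\sum_tY_t\le4\sum_t\eta_t+\log\frac2{\delta_1}. \tag{4}$$

**Step 4: Bounding the Distances.** Apply Lemma 2 to the $K$ environments $\xi$ and $\nu_j$, $j\ne k$. Whenever $\nu_j$ leads, (1) and $\xi(x)\ge w_k\mu(x)$ give $\mu(x_{<t})/\nu_j(x_{<t})\le4/(\delta_1w_k)$. The ratio $\mu(x_{<t})/\xi(x_{<t})$ obeys this bound at all times. Also $\eta_t\le26h_t(\mu,\hat\nu_t)+16h_t(\mu,\xi)$. Hence, with probability at least $1-\delta_1$,

$$\sum_t\eta_t\le26K\Big(1+\frac12\log\frac{12}{\delta w_k}+2\log\frac6\delta\Big)\le85KL, \tag{5}$$

where we used $L\ge\log6$. With probability at least $1-\delta$, all of (3), (4) and (5) hold. They bound the sum in the theorem by $682KL/(1-\gamma)^3$. □

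## 5 Lower Bound on Sample-Complexity

In this section and the next, $\mathcal A=\{0,\dots,K\}$, $\mathcal O=\{1,\dots,K\}$, $\mathcal R=\{0,1\}$ and

$$J:=1+\left\lceil\frac{\log K}{\log(1/\delta)}\right\rceil.$$

**Theorem 5.** *Let $\delta\le\frac1{100}$ and $\varepsilon(1-\gamma)\le\frac1{200}$. If a deterministic posterior-based agent has profile $(N_1,\dots,N_K)$, then there is a prior $w$ such that*

$$N_k\ge\frac{10^{-6}K}{\varepsilon^2(1-\gamma)^3}\log\frac1{\delta w_k}\qquad\text{for all }k.$$

*In particular, its sample-complexity is at least $10^{-6}$ times $(\star)$.*

So for every such agent there is a prior with which BayesIndex matches all $K$ of its guarantees, up to a universal constant.

**Theorem 6.** *Let $\kappa:=4\log_2(2J)$. Suppose that $\delta\le\frac1{100}$, $1-\gamma\le\frac1{2\kappa}$ and $\varepsilon(1-\gamma)\le\frac1{200\kappa}$. If a posterior-based agent, possibly stochastic, has sample-complexity $N$, then*

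$$N\ge\frac{10^{-7}K}{\kappa^2\varepsilon^2(1-\gamma)^3}\log\frac K\delta.$$

**Counter-Example.** Fix a posterior-based agent with finite sample-complexity $\bar N$, and assume $\delta\le\frac1{100}$. The construction has parameters $\kappa\ge2$ and $\alpha\in(0,1]$. Put

$$n:=\Big\lfloor\frac1{1-\gamma}\Big\rfloor\ge\frac1{2(1-\gamma)},\qquad\Delta:=\frac{12\kappa\varepsilon}n,\qquad W:=\Big\lfloor\frac{2\bar N}n\Big\rfloor+1.$$

We assume $\Delta\le\frac14$, which will hold in each application. For each $s\in\{1,\dots,K\}$ we define a class $\mathcal M^s=(\nu^s_1,\dots,\nu^s_K)$. We call $\nu^s_s$ its *null* and the other members its *alternatives*.

*Hint.* In $\nu^s_k$ the first observation is $s$ with probability $\alpha$, and $k$ otherwise. All later observations are $1$. Only Section 6 uses $\alpha<1$.

*Rounds.* A round has $3n-2$ steps. Steps $1,\dots,n$ are *early*, and the actions at steps $n,\dots,2n-1$ are the *decisions*. Let $a$ be the first decision. Set $D:=0$ if $a=0$. Otherwise let $D$ be the length of the initial run of decisions equal to $a$. If $D=n$, the round is a *trial of arm $a$*.

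Rewards are $0$ before step $2n-1$. At that step the reward in $\nu^s_k$ is a coin with bias

$$\beta:=\frac12-\frac{\Delta D}n+2\Delta\cdot\mathbb 1\{k\ne s\text{ and the round is a trial of arm }k\}.$$

This reward is repeated for the remaining $n-1$ steps. Thus action $0$ is optimal in the null, while a trial of arm $k$ is optimal in the alternative $\nu^s_k$.

*Windows.* Window $j$ consists of $W$ consecutive rounds and starts at time-step $T_j+1$. Here $T_1<T_2<\cdots$ are checkpoints, chosen so that window $j$ ends by time $T_{j+1}$ and

$$2^{T_j}>K|\mathcal H|^{3nWj}. \tag{6}$$

Time-steps outside the windows give reward $0$. Apart from the first, they are called *idle*.

Let $\pi^s$ be the agent's policy for $\mathcal M^s$, and let $P^s_k$ be the measure it induces in $\nu^s_k$. A time-step is *costly* if it is a mistake in the null. This is a property of the preceding history, so it makes sense under every $P^s_k$.

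Let $N_s\le\bar N$ be any numbers with $P^s_s(\mathrm{Err}_{\nu^s_s}>N_s)\le\frac12$, and define

$$E^s_j:=\{o_1=s\text{ and at most }N_s\text{ of the time-steps }1,\dots,T_j\text{ are costly}\}.$$

These events decrease in $j$, and $P^s_s(E^s_j)\ge\frac12$.

**Explanation of the Bound.** Informally, on $E^s_j$ the agent acts as though it has accepted the null. Within the single class $\mathcal M^s$ it could afford to do so wrongly with probability about $\delta$. However, a posterior-based agent cannot tell a posterior that it earned from one that it was handed. We build a further class that hands it the posteriors arising on $E^1_j,\dots,E^K_j$. In that class the errors for the different values of $s$ add up, so on average each must be $O(\delta/K)$. Reaching this confidence takes $\log(K/\delta)/\Delta^2$ trials per arm.

**Lemma 7.** *The following hold for any policy in $\mathcal M^s$.*

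*(i) At an early step, let $p$ be the conditional probability that the round will be a trial. If $p\ge\frac12$, the step is costly. If $p<\frac12$, it is a mistake in every alternative.*

*(ii) Suppose exactly $i$ decisions have been made, $1\le i<n$, all equal to the same non-zero action. If the next step is not costly, then the conditional expectation of $D-i$ is at most $n/\kappa$.*

*Proof.* The percepts of a round before its coin are constant. So the conditional law of the decisions is the same in all $K$ environments. Seen from any step up to the coin, the discounted weight of the coin is at least

$$\gamma^{2n-2}(1+\gamma+\dots+\gamma^{n-1})\ge G:=e^{-2}(1-e^{-1})n>n/12,$$

where we used $\gamma\ge1-1/n$. Rounds do not affect one another, so an optimal policy maximises every bias simultaneously. Hence $V^*-V^\pi\ge G\,\mathbb E[\beta^*-\beta]$, where $\beta^*$ is the largest bias still attainable in the current round.

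At an early step, $\mathbb E[\beta^*-\beta]$ is at least $p\Delta$ in the null and at least $(1-p)\Delta$ in each alternative. Since $G\Delta/2>\varepsilon$, part (i) follows. In (ii) we have $\varepsilon\ge G\frac\Delta n\mathbb E[D-i]\ge\frac{\kappa\varepsilon}n\mathbb E[D-i]$. □

The next lemma is the only place where Definition 1 is used.

**Lemma 8.** *For every $k$, $\ \sum_{s\ne k}P^s_k(E^s_{J+1})\le3\delta$.*

*Proof.* Let $A_j:=\max_k\sum_{s\ne k}P^s_k(E^s_j)$. We prove that

$$A_{j+1}\le\delta(1+A_j). \tag{7}$$

Since $A_1\le K$ and $\delta^JK\le\delta$, this gives $A_{J+1}\le\frac\delta{1-\delta}+\delta\le3\delta$.

**Step 1: Records.** A *record* is a pair $(s,z)$, where $z$ is a history of length $T_j$ with its idle steps deleted. Let $q_k(s,z)$ be the $P^s_k$-probability that $E^s_j$ occurs and the first $T_j$ steps reduce to $z$. Then

$$\sum_{s,z}q_k(s,z)=\sum_sP^s_k(E^s_j)\le1+A_j.$$

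Idle steps contribute a factor $1$ to the likelihood of a reachable history, and action probabilities do not depend on $k$. So for every reachable history $x$ of length $T_j$ that lies in $E^s_j$ and reduces to $z$,

$$q_k(s,z)=c(s,z)\,\nu^s_k(x)\qquad\text{for all }k, \tag{8}$$

where $c(s,z)>0$ does not depend on $k$.

**Step 2: Replaying a Record.** Define a class $\mathcal M'$ as follows. Environment $\nu'_k$ draws record $(s,z)$ with probability $q_k(s,z)/(1+A_j)$, and a dummy symbol with the remaining probability. It announces the result in its first $T_j$ observations, ignoring actions and giving reward $0$. By (6) this can be done with one code common to all $k$.

After the code for $(s,z)$, each $\nu'_k$ continues as $\nu^s_k$ does after time $T_j$. That continuation does not depend on the earlier history. After any other string, percepts are constant.

Let $\pi'$ be the agent's policy for $\mathcal M'$. Take a reachable $x'$ that announces $(s,z)$, and any $x$ as in (8). These histories have the same length $T_j\in\mathcal T$ and proportional likelihoods, and $\mathcal M'|_{x'}=\mathcal M^s|_x$. Therefore $\pi'|_{x'}=\pi^s|_x$.

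**Step 3: Counting Mistakes.** Let $F$ be the event that more than $\bar N$ mistakes, in the environment generating the history, occur after time $T_j$. For every $k$,

$$\delta\overset{(a)}\ge(\nu'_k)^{\pi'}(F)\overset{(b)}\ge\frac{\sum_sP^s_k(E^s_j\cap F)}{1+A_j}\overset{(c)}\ge\frac{\sum_{s\ne k}P^s_k(E^s_{j+1})}{1+A_j}.$$

Here (a) is the agent's guarantee for $\mathcal M'$. Step (b) follows from Step 2, because the conditional probability of $F$ is determined by the continuations of the environment and the policy.

For (c), note that window $j$ has $Wn>2\bar N$ early steps. On $E^s_{j+1}\subseteq E^s_j$ at most $\bar N$ of them are costly. By Lemma 7(i), the others are mistakes in every alternative. This proves (7). □

In $\mathcal M^s$, let $\tau$ be the largest $t\le T_{J+1}$ such that at most $N_s$ of the time-steps $1,\dots,t$ are costly. It is a stopping time, since whether a step is costly is known before the step is taken. Let $m_s$ be the $P^s_s$-expected number of trials whose coin is tossed by time $\tau$.

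**Lemma 9.** $\ \sum_{s=1}^K\exp(-36\Delta^2m_s/K)\le24\delta/\alpha$.

*Proof.* Fix $s$. Write $E:=E^s_{J+1}$ and $Q_k:=P^s_k(\cdot\,|\,o_1=s)$, so that $Q_s=P^s_s$. Let $m_{s,k}$ be the part of $m_s$ that comes from arm $k$.

For $k\ne s$, the one-step laws of $Q_s$ and $Q_k$ differ only at the coin of a trial of arm $k$. There the relative entropy is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2$. The event $E$ is determined by time $\tau$. The chain rule and the data-processing inequality give

$$9\Delta^2m_{s,k}\ge Q_s(E)\log\frac1{Q_k(E)}-\log2\ge\frac12\log\frac1{4Q_k(E)}.$$

Hence $P^s_k(E)=\alpha Q_k(E)\ge\frac\alpha4\exp(-18\Delta^2m_{s,k})$. By Jensen's inequality and $K-1\ge K/2$,

$$\sum_{k\ne s}P^s_k(E^s_{J+1})\ge\frac{\alpha K}8\exp(-36\Delta^2m_s/K).$$

Summed over $s$, the left-hand side is at most $3K\delta$ by Lemma 8. □

*Proof (of Theorem 5).* Take $\kappa=2$, $\alpha=1$ and $\bar N=\max_kN_k$, with $N_s$ given by the profile. Then $\Delta\le48\varepsilon(1-\gamma)<\frac14$.

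The policy is deterministic, so $p=1$ at all $n$ early steps of any trial. These steps are costly by Lemma 7(i), and so

$$m_s\le N_s/n. \tag{9}$$

Lemma 9 now gives the Kraft-type inequality

$$\sum_s\exp\Big(-\frac{36\Delta^2N_s}{nK}\Big)\le24\delta\le\delta^{1/4}.$$

Let $w_s$ be proportional to the $s$th summand. That summand is then at most $\delta^{1/4}w_s\le(\delta w_s)^{1/4}$. Hence $N_s\ge\frac{nK}{144\Delta^2}\log\frac1{\delta w_s}$, and

$$\frac n{144\Delta^2}=\frac{n^3}{144\cdot576\,\varepsilon^2}>\frac{10^{-6}}{\varepsilon^2(1-\gamma)^3}. \tag{10}$$

The last claim holds because some $w_s$ is at most $1/K$. □

A stochastic agent can evade (9) by starting trials that it is likely to abandon. We show that it then almost never completes them.

*Proof (of Theorem 6).* Take $\alpha=1$, $N_s=\bar N=N$ and $\kappa$ as in the statement. Then $8\le\kappa\le n$ and $\Delta\le0.12$.

**Step 1: Cheap Trials Are Rare.** Fix the history before the first decision of a round. For each arm $a$ there is just one way to complete a trial. Call that trial *cheap* if fewer than $n/8$ of its steps $n+1,\dots,n+\lfloor n/2\rfloor$ are costly. In a cheap trial at least $n/4$ of these steps are not costly.

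Let $p_i$ be the probability that the first $i$ decisions equal $a$, and let $S_i:=p_i+\dots+p_n$. Assume $p_n>0$. If step $n+i$ is not costly, Lemma 7(ii) gives $S_{i+1}/p_i\le n/\kappa$. Since $p_i=S_i-S_{i+1}$, this says that $S_{i+1}\le S_i/(1+\kappa/n)$. For a cheap trial it follows that

$$\frac n2\,p_n\le S_{\lfloor n/2\rfloor+1}\le S_1(1+\kappa/n)^{-n/4}\le np_12^{-\kappa/4}=\frac{np_1}{2J},$$

where we used $1+c\ge2^c$ for $c\in[0,1]$. So $p_n\le p_1/J$. Summing over arms, each round is a cheap trial with probability at most $1/J$.

**Step 2: Finishing.** There are $JW$ rounds up to time $T_{J+1}$. At most $8N/n$ of the trials completed by time $\tau$ are not cheap. Hence $m_s\le8N/n+W\le10N/n+1$, and Lemma 9 gives

$$\frac{10N}n+1\ge\frac K{36\Delta^2}\log\frac K{24\delta}\ge\frac K{144\Delta^2}\log\frac K\delta.$$

The right-hand side is at least $2$, so $N\ge\frac{nK}{2880\Delta^2}\log\frac K\delta$. Substitute $\Delta=12\kappa\varepsilon/n$ and use $2880\cdot144\cdot8<10^7$. □

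## 6 Adaptivity of Posterior-Based Agents

Lattimore and Hutter (2014) show that BayesExp learns faster on certain easy classes, and ask for general problem-dependent bounds. Theorem 3 gives one kind of adaptivity, since it holds for all $\varepsilon$ at once. Adapting to the optimal sample-complexity of the class is impossible for deterministic posterior-based agents, however weak a worst-case guarantee one accepts in exchange.

**Theorem 10.** *Let $K\ge100$, $\delta\le\frac1{100}$ and $\varepsilon(1-\gamma)\le\frac1{200}$. For every deterministic posterior-based agent with finite sample-complexity there is a class with the following properties.*

*(i) Some deterministic policy has sample-complexity zero on this class.*

*(ii) In one environment of the class, with probability greater than $\frac12$, the agent makes more than $N:=\frac{10^{-6}K\log K}{\varepsilon^2(1-\gamma)^3}$ mistakes.*

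*Proof.* Use the classes $\mathcal M^s$ with $\kappa=2$ and $\alpha=\delta$.

For (i), consider the policy that trusts the hint. After the first step it always plays $0$ if $o_1=s$, and always plays $o_1$ otherwise. With probability at least $1-\delta$ the hint is right, and the policy is optimal from time-step $2$ onwards. At time-step $1$ it is suboptimal by at most $\delta\Delta/(1-\gamma)\le48\delta\varepsilon<\varepsilon$.

Suppose (ii) fails for the null of every $\mathcal M^s$. Then we may take $N_s=\min\{N,\bar N\}$. Lemma 9 and (9) give $K\exp(-36\Delta^2N/(nK))\le24$. As $K\ge100$, this means $N\ge\frac{nK}{144\Delta^2}\log K$, which contradicts (10). □

## 7 Necessity of the Assumptions

We now check that the restriction to posterior-based agents cannot be dropped, and that stochastic agents need some condition on the horizon.

**Proposition 11.** *For fixed $\varepsilon,\delta,\gamma$ there is a deterministic agent with sample-complexity $O(K)$.*

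*Proof.* Modify Algorithm 1, with the uniform prior, so that each $B_k$ is a stored number that starts at $1$. After percept $y$, only the leader's number changes. It is multiplied by

$$\lambda:=\frac{\xi(y|x,a)}{\rho(y|x,a)},\qquad\rho(\cdot|x,a):=\tfrac12\hat\nu_t(\cdot|x,a)+\tfrac12\xi(\cdot|x,a).$$

Let $u:=(\max_kI_k)_+$. If all indices are negative there is no leader. In that case take a fixed action, change no $B_k$, and set $\rho(\cdot|x,a):=\xi(\cdot|x,a)$ and $\eta_t:=0$.

Leaders still satisfy (1). The new $\lambda$ is the harmonic mean of $1$ and the old one, so it satisfies (2). Thus Lemma 4 holds, and the number $B_k$ of the true environment is still a supermartingale. At steps with no leader, $Y_t=0$. So Steps 1–3 of Theorem 3 remain valid.

Since $\lambda\le2$, we have $\xi(x)/\rho(x)=\prod_kB_k\le(8/\delta_1)^K$. Also $\mu(x)/\xi(x)\le K$. Lemma 2 gives $\sum_t(h_t(\mu,\rho)+h_t(\mu,\xi))=O(K)$ with probability at least $1-\delta_1$.

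Finally, $|\sqrt b-\sqrt c|\le4|\sqrt{(b+c)/2}-\sqrt c|$ for $b,c\ge0$, so $h_t(\hat\nu_t,\xi)\le16h_t(\rho,\xi)$. Hence $\eta_t=O(h_t(\mu,\rho)+h_t(\mu,\xi))$, and (3) and (4) finish the proof. □

This contradicts Theorem 9 of Lattimore and Hutter (2014) for fixed $\varepsilon,\delta,\gamma$ and large $K$. Their sketch requires error probability $\delta/K$ in each of $K$ tests. But only the test of the true environment can reject wrongly, so an agent that remembers its tests needs no union bound. For $\delta\le1/K$ there is no conflict, as $\log\frac K\delta\le2\log\frac1\delta$.

**Proposition 12.** *For $\gamma=0$ and fixed $\varepsilon,\delta\in(0,1)$ there is a stochastic posterior-based agent with sample-complexity $O(K)$.*

*Proof.* Use the uniform prior. Say that $\nu_k$ *dissents* at $x$ if $V^*_{\nu_k}(x)>V^*_\xi(x)+\varepsilon/3$. If there are dissenters, let $\nu$ be the most likely one, and play its best action with probability $\varepsilon/3$. In all other cases play the best action for $\xi$. Then $V^\pi_\xi\ge V^*_\xi-\varepsilon/3$.

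Suppose $t$ is a mistake in $\mu$. If $\mu$ does not dissent, then $V^\pi_\xi-V^\pi_\mu>\varepsilon/3$, so $h_t(\mu,\xi)\ge\varepsilon^2/18$. If $\mu$ dissents, then $\nu(x_{<t})\ge\mu(x_{<t})$ and

$$h_t(\mu,\nu)+h_t(\mu,\xi)\ge\tfrac12h_t(\nu,\xi)\ge\varepsilon^3/108.$$

Apply Lemma 2 to $\xi$ and the $K-1$ other environments. With probability at least $1-\delta$, the distances from $\mu$ above, summed over all mistakes, total at most $K+2K\log\frac2\delta+\frac12\log K$. □

The last result applies to every deterministic policy, whatever it remembers. It describes what any improvement on $K\log K$ has to do.

**Proposition 13.** *Consider $\mathcal M^s$ with $\kappa=2$, $\alpha=1$, $\Delta\le\frac14$ and any schedule of windows. Suppose a deterministic policy makes at most $N$ mistakes in the null with probability at least $\frac34$. Then, with probability at least $\frac12$ in the null, it makes finitely many trials and the posterior odds against the null under the uniform prior never fall below*

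$$\frac K8\exp\Big(-\frac{44\Delta^2N}{nK}\Big).$$

*Proof.* Let $\Lambda:=\prod_{k\ne s}\nu^s_s(x)/\nu^s_k(x)$. It changes only at the coin of a trial. There its conditional mean grows by a factor of at most $1+4\Delta^2/(\frac14-\Delta^2)\le e^{22\Delta^2}$.

Let $X$ be the number of trials so far. By Ville's inequality, $\Lambda\le4e^{22\Delta^2X}$ at all times with probability at least $\frac34$. If there are at most $N$ mistakes, then $X\le N/n$, as in (9). By the AM–GM inequality the odds are at least $(K-1)\Lambda^{-1/(K-1)}$, which gives the claim. □

For fixed $\varepsilon,\gamma$ and $N=o(K\log K)$, these odds are $K^{1-o(1)}$. Such a policy stops exploring for good while almost all of the posterior lies on environments in which that choice is a mistake in every round.

## 8 Conclusion

For small $\varepsilon(1-\gamma)$ and $\delta$, the rate $(\star)$ is the minimax sample-complexity of deterministic posterior-based agents up to a universal constant. Each such agent has an implicit prior, and BayesIndex with that prior has guarantees as good up to a constant. The posterior is sufficient for maximising Bayesian value, but it is not sufficient for minimax exploration. An agent also benefits from knowing how its posterior came about.

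Three questions remain open. We do not know whether the factor $\kappa^2$ in Theorem 6 is needed. We do not know the rate for stochastic agents when $\gamma>0$ is fixed and $K$ grows. Finally, Proposition 11 stores $K$ extra numbers, and it would be interesting to find the least memory beyond the posterior that removes the $\log K$.

## A Properties of the Potential

The lemma below replaces the total-variance argument used for discounted MDPs (Lattimore and Hutter, 2012). The variance-sensitive bound (11) is of a known type; see for example Wang et al. (2024).

**Lemma 14.** *On $[0,1]^2$ the function $\psi$ is jointly convex, and it is non-decreasing and 1-Lipschitz in $u$. It satisfies $\frac12(u-v)_+^2\le\psi(u,v)\le\frac12$. If $p,q$ are distributions on a finite set and $U,U'$ take values in $[0,1]$, then*

$$\psi(\mathbb E_qU,\mathbb E_pU')\le\mathbb E_p\psi(U,U')+10h(p,q).$$

*Proof.* The denominator $g(u):=1+2u-u^2$ is concave and increasing, with $\max\{1,2u\}\le g(u)\le2$. This gives the two bounds on $\psi$. Convexity holds because $(b,c)\mapsto b_+^2/c$ is convex and non-increasing in $c>0$. For $u>v$,

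$$\frac{\partial\psi}{\partial u}=\frac{u-v}{g(u)}\Big(2-\frac{(u-v)g'(u)}{g(u)}\Big)\in[0,1].$$

Let $h:=h(p,q)$ and $\sigma^2:=\mathrm{Var}_pU$. Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By Cauchy–Schwarz,

$$\mathbb E_qU-\mathbb E_pU=\sum(q-p)(U-\mathbb E_pU)\le\sigma\sqrt{8h}+2h. \tag{11}$$

Put $\bar u:=\min\{1,\mathbb E_pU+\sigma\sqrt{8h}\}$. By (11), $\psi(\mathbb E_qU,\mathbb E_pU')\le\psi(\bar u,\mathbb E_pU')+2h$. Furthermore,

$$\begin{aligned}(\bar u-\mathbb E_pU')_+^2&\le\Big(\mathbb E_p\sqrt{\psi(U,U')\,g(U)}+\sigma\sqrt{8h}\Big)^2\\&\overset{(a)}\le\big(\mathbb E_p\psi(U,U')+8h\big)\big(\mathbb E_pg(U)+\sigma^2\big)\\&\overset{(b)}\le\big(\mathbb E_p\psi(U,U')+8h\big)\,g(\bar u).\end{aligned}$$

Here (a) is Cauchy–Schwarz, and (b) holds because $\mathbb E_pg(U)+\sigma^2=g(\mathbb E_pU)\le g(\bar u)$. Dividing by $g(\bar u)$ completes the proof. □
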